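# The EM algorithm for ill-posed integral equations: exact asymptotics at edges and cold regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading term of the error of the unmodified EM (Richardson–Lucy) algorithm for integral equations of the first kind. The solution is piecewise smooth with smooth interfaces, and on each piece it is either strictly positive or identically zero. The kernel is continuous, positive and elliptic of finite smoothing order $\alpha$. This covers deconvolution and planar emission tomography with exponential blur.

The $k$-th iterate consists, to leading order, of the solution and a boundary layer of width $k^{-1/(2\alpha)}$. The shape of the layer solves a nonlinear equation on the line and depends only on $\alpha$ and the local contrast. We obtain rates and exact constants for the Kullback–Leibler error, the residual, and the mass left where the solution vanishes. For $\alpha>3/2$, the iterates overshoot next to every such region, and the overshoot does not fade. The results persist for sufficiently small $L^2$ noise in data bounded above and below, and give rates for the discrepancy principle.

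## 1 Introduction

A standard method for finding a nonnegative solution of

$$Ax=y,\qquad (Ax)(s)=\int_\Omega a(s,t)x(t)\,dt, \tag{1}$$

from data $y^\delta\approx y$ is the EM algorithm

$$x_{k+1}(t)=x_k(t)\int_\Sigma \frac{a(s,t)\,y^\delta(s)}{(Ax_k)(s)}\,ds. \tag{2}$$

It is used in image deblurring [12], [8] and in Positron Emission Tomography (PET) [13]. The images in these applications have edges, and often contain *cold* regions, where there is no activity. The algorithm is observed to leave spurious activity in cold regions and to overshoot near edges. Snyder et al. [14] identified this edge artifact, together with noise amplification, as a basic defect of maximum likelihood reconstructions.

The infinite dimensional theory says little about such images. Monotonicity properties of (2) go back to [9]. Resmerita, Engl and Iusem [11] extended them to noisy data, proposed a stopping rule and studied weak convergence. They posed strong convergence and convergence rates as open problems; see also the survey [6]. Later work treats cluster points for finitely many detectors [10] and the $O(1/k)$ decay of the objective through mirror descent [1]. For the related entropic Landweber method, rates in the solution space are known under a source condition [5]. For continuous kernels that condition excludes both jumps and zeros.

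In this paper we find the asymptotic form of the iterates. Let the solution $z$ be piecewise smooth, each piece being strictly positive or cold, with a smooth interface $\Gamma$. Let the kernel be continuous, positive and elliptic of order $\alpha$ in the sense of Section 2, and put $\beta=1/(2\alpha)$. For exact data and a smooth positive initial guess, we prove that at signed distance $\rho$ from $p\in\Gamma$,

$$x_k\approx z_+(p)\,e^{U(k^\beta\lambda(p)\rho)},\qquad \beta\,|D|^{2\alpha}(\tau U')+e^{U}=\begin{cases}1,&\tau>0,\\ z_-(p)/z_+(p),&\tau<0.\end{cases}$$

Here $z_\pm$ are the one-sided values of $z$, the scale $\lambda$ is explicit, and the approximation holds in the Hellinger distance. For the Kullback–Leibler divergence $d$ we obtain

$$k^{\beta}d(z,x_k)\to C_*,\qquad k^{1+\beta}d(y,Ax_k)\to \beta C_*/2,$$

where $C_*$ is a weighted area of $\Gamma$. The contrast need not be small, the initial guess need not be close to $z$, and no bound on $\|x_k\|_\infty$ is assumed. To our knowledge, neither these asymptotics nor the persistence of the overshoot along the iteration has been proved before.

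The proof regards $\log x_k$ as a perturbed gradient iteration in a Sobolev space. The unperturbed iteration is the method of [5], with a weighted residual. We compare it with an approximate trajectory by a discrete form of the Brezis–Ekeland principle [4]. This requires no linearization of the exponential, which would be invalid near an edge.

Section 2 gives the assumptions and examples. Section 3 recalls two known inequalities and proves the comparison estimate. The edge profile is constructed in Section 4, and the main theorem is proved in Section 5. Section 6 deals with the stopping rule.

## 2 Notation and assumptions

Let $\Omega\subset\mathbb R^n$ be the closure of a bounded smooth domain. Let $\Sigma$ be a compact subset of a Euclidean space, with a finite measure $ds$. We write $\Delta$ for the probability densities on either set, and

$$d(v,u)=\int\varphi(v,u),\qquad \varphi(v,u)=v\log\frac vu-v+u.$$

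Recall that $\|\sqrt v-\sqrt u\|_2^2\le d(v,u)$, and that $\|v-u\|_1^2\le 2d(v,u)$ on $\Delta$.

**(A1)** *The kernel $a$ is continuous and positive, and $\int_\Sigma a(s,t)\,ds=1$.*

**(A2)** *For some $\alpha$, the adjoint $A^*$ maps $L^2(\Sigma)$ boundedly onto $H^\alpha(\Omega)$. For each smooth $w>0$ on $\Sigma$, the operator $N_w=A^*wA$ is the restriction to $\Omega$ of a classical elliptic pseudodifferential operator of order $-2\alpha$, defined near $\Omega$.*

By (A1), the functions $Ax$, $x\in\Delta$, are equicontinuous and uniformly bounded above and away from zero. The range of $A^*$ consists of continuous functions. Hence $\alpha>n/2$ and $\beta=1/(2\alpha)\in(0,1)$.

The principal symbol $\sigma_w(t,\xi)$ of $N_w$ is positive and even in $\xi$. Like the quadratic form of $N_w$, it is monotone and homogeneous in $w$. It therefore has a positive continuous limit $\sigma$ when $w\to1/y$ uniformly.

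**(A3)** *We have $y=Az$ with $z\in\Delta$. There is a finite union $\Gamma$ of disjoint smooth closed hypersurfaces in the interior of $\Omega$ (points, if $n=1$) with the following property. On each component of $\Omega\setminus\Gamma$, either $z=0$ (a cold region), or $z$ has a smooth positive extension to the closure (a hot region). Each component of $\Gamma$ borders a hot region.*

**(A4)** *The initial guess satisfies $x_0\in\Delta$ and $\log x_0\in H^\alpha(\Omega)$.*

**(A5)** *The data satisfy $y^\delta\in\Delta$, $\|y^\delta-y\|_2\le\delta\le1$ and $m_1\le y^\delta\le M_1$, with fixed $m_1,M_1>0$.*

Exact data correspond to $\delta=0$. The constants $c,C>0$ below do not depend on the iteration indices, on $\delta$ or on $y^\delta$.

In a thin tube around $\Gamma$ we write $t=p+\rho\,\nu(p)$, with $p\in\Gamma$ and $|\rho|<\rho_0$. The unit normal $\nu$ points into a hot region. Let $z_\pm$ be smooth extensions of $z$ from $\{\pm\rho>0\}$ to the closed tube, positive for a hot side and zero for a cold one. Put

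$$\theta=\frac{z_-}{z_+},\qquad \lambda(p)=\big(z_+(p)\,\sigma(p,\nu(p))\big)^{\beta},\qquad \Gamma_0=\{p\in\Gamma:\theta(p)=0\}. \tag{3}$$

**Proposition 2.1** *Let $b>0$, and let $\kappa(t)$ be the factor that normalizes the kernel. Then (A1) and (A2) hold in the following cases.*

*i) Deconvolution: $\Omega\subset\operatorname{int}\Sigma\subset\mathbb R^n$ and $a(s,t)=\kappa(t)e^{-|s-t|/b}$. Here $\alpha=n+1$.*

*ii) Planar PET: $\Omega\subset\{|t|<L\}\subset\mathbb R^2$, $\Sigma=S^1\times[-L,L]$ with measure $d\vartheta\,ds/2\pi$, and $a(\vartheta,s,t)=\kappa(t)(2b)^{-1}e^{-|s-\vartheta\cdot t|/b}$. Here $\alpha=5/2$ and*

$$\sigma(p,\nu)=\frac{2\kappa(p)^2}{b^4\,y(\nu,\nu\cdot p)}.$$

Exponential profiles of this kind are used to model the positron range [7].

**Proof:** The kernel is smooth for $t$ near $\Omega$ and $s$ near $\partial\Sigma$. Thus $\partial\Sigma$ contributes only smooth terms to $\kappa$ and to the kernel of $N_w$.

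In i), the convolution has a symbol proportional to $(1+b^2|\xi|^2)^{-(n+1)/2}$. In ii), $Av$ is the Radon transform $\mathcal R(\kappa v)$ followed by the Fourier multiplier $(1+b^2\xi^2)^{-1}$ in $s$. By the Fourier slice theorem, $N_w$ is pseudodifferential with principal symbol

$$\kappa(t)^2\,\frac{w(\vartheta,\vartheta\cdot t)+w(-\vartheta,-\vartheta\cdot t)}{b^4|\xi|^5},\qquad \vartheta=\xi/|\xi|.$$

Suppose that a distribution $v$ supported in $\Omega$ satisfies $Av=0$. It is smooth by ellipticity. The blur has a positive Fourier transform, so pairing $Av$ with $\kappa v$, respectively $\mathcal R(\kappa v)$, gives $v=0$. Gårding's inequality and compactness now show that $\|Av\|_2$ is equivalent to $\|v\|_{H^{-\alpha}}$ for $v$ supported in $\Omega$. The first part of (A2) follows by duality. □

## 3 Basic properties of the EM algorithm

Assumptions (A1)–(A5) hold from now on. We abbreviate

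$$y_k=Ax_k,\quad u_k=\log x_k,\quad d_k=d(z,x_k),\quad f_k=d(y^\delta,y_k),\quad e_k=\|y-y_k\|_2.$$

The iterates belong to $\Delta$, and $f_k$ is comparable to $\|y^\delta-y_k\|_2^2$.

**Proposition 3.1** ([11, Proposition 5.3]) *For all $k$,*

$$d(x_{k+1},x_k)\le f_k-f_{k+1},\qquad d(y,y_k)-d(y,y^\delta)\le d_k-d_{k+1}. \tag{4}$$

In particular, $f_k$ is nonincreasing and $cf_k\le d_k-d_{k+1}+C\delta^2$. Summing once, and then a second time, gives

$$\sum_{k\le K}f_k\le C(1+K\delta^2),\qquad K^2f_K\le C\sum_{k<K}d_k+CK^2\delta^2. \tag{5}$$

We call an index $K\ge1$ *admissible* if $K^{1+\beta}\delta^2\le1$.

Let $\mathcal H$ be $H^\alpha(\Omega)$ with the equivalent Hilbert norm

$$\|g\|^2=\min\Big\{\int_\Sigma y\psi^2: A^*\psi=g\Big\},$$

and put $Nv=A^*(Av/y)$. Since $Av/y$ is orthogonal to $\ker A^*$ in $L^2(y\,ds)$, we have

$$\langle Nv,g\rangle=\int_\Omega vg,\qquad \|Nv\|^2=\int_\Sigma\frac{(Av)^2}{y}\qquad(v\in L^1,\ g\in\mathcal H). \tag{6}$$

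**Proposition 3.2** *One has $u_{k+1}=u_k-N(x_k-z)+R_k$ with $R_k\in\mathcal H$. There is a sequence $\omega_k\to0$, independent of the noise, such that*

$$\|R_k\|\le C\delta+\omega_ke_k\quad\text{for admissible }k. \tag{7}$$

**Proof:** Put $r_k=y^\delta/y_k-1$ and $g_k=A^*r_k$. Then $u_{k+1}-u_k=\log(1+g_k)$, the function $1+g_k$ is uniformly bounded away from zero, and $\|g_k\|^2\le Cf_k\le C$.

Let $\Psi(g)=g-\log(1+g)$, which is $g^2$ times a smooth function. Since $\alpha>n/2$, the space $H^\alpha$ is a Banach algebra on which smooth functions act boundedly [2, Section 2.8]. Hence $\|\Psi(g_k)\|\le Cf_k$. Now

$$R_k=A^*\Big(\frac{y^\delta-y}{y_k}+\frac{(y-y_k)^2}{y\,y_k}\Big)-\Psi(g_k),$$

so $\|R_k\|\le C\delta+Ce_k\|y-y_k\|_\infty$. For admissible $k$, (5) and the monotonicity of $f_k$ give $e_k^2\le C/k$. By equicontinuity, $\|y-y_k\|_\infty$ is then bounded by a fixed null sequence. □

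The next estimate compares the iteration with a pair of sequences that need only satisfy $\tilde x_k\approx e^{\tilde u_k}$.

**Proposition 3.3** *Let $0\le\tilde x_k\in L^\infty(\Omega)$, $\tilde u_k\in\mathcal H$ and $\tilde R_k=\tilde u_{k+1}-\tilde u_k+N(\tilde x_k-z)$. With all sums over $1\le k<K$,*

$$\max_{1\le k\le K}\|u_k-\tilde u_k\|^2+\sum d(\tilde x_k,x_k)\le C\Big[\|u_1-\tilde u_1\|^2+\sum d(\tilde x_k,e^{\tilde u_k})+\sum\|N(x_k-\tilde x_k)\|^2+\Big(\sum\|R_k-\tilde R_k\|\Big)^2\Big].$$

**Proof:** Let $v_k=u_k-\tilde u_k$. From $v_{k+1}=v_k-N(x_k-\tilde x_k)+R_k-\tilde R_k$ and (6) we get

$$\|v_{k+1}\|^2\le\|v_k\|^2-2\int(x_k-\tilde x_k)v_k+\|N(x_k-\tilde x_k)\|^2+2\|R_k-\tilde R_k\|\,\|v_{k+1}\|.$$

Moreover,

$$\int(x_k-\tilde x_k)v_k=d(\tilde x_k,x_k)+d(x_k,e^{\tilde u_k})-d(\tilde x_k,e^{\tilde u_k}). \tag{8}$$

Sum over $k$ and absorb $\max\|v_k\|$ by Young's inequality. □

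## 4 The edge profile

For $W\in H^\alpha_{\rm loc}(\mathbb R)$, let $[W]$ be the homogeneous Sobolev–Slobodeckij seminorm of order $\alpha$. It is normalized to equal $\||D|^\alpha W\|_2$ on Schwartz functions, and its null space $\mathcal P$ consists of the polynomials of degree less than $\alpha$. The quotient $\mathcal K=\{[W]<\infty\}/\mathcal P$ is a Hilbert space, with inner product $[\cdot,\cdot]$. We use three standard facts.

- (K1) Functions with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$ are dense in $\mathcal K$.
- (K2) For a compact interval $I$, the restriction $\mathcal K\to C(I)/\mathcal P$ is compact.
- (K3) The maps $W\mapsto L^{1/2-\alpha}W(L\,\cdot)$ form a strongly continuous unitary group, which tends weakly to zero as $L\to\infty$.

We define $\Lambda=|D|^{2\alpha}$ by $\int(\Lambda W)\psi=[W,\psi]$ for test functions $\psi$. We call $W$ *tame* if $[W]<\infty$ and $\int_{-L}^LW^2=o(L^{2\alpha})$ as $L\to\infty$.

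For $\theta\ge0$, let $S_\theta(\tau)$ equal $1$ for $\tau>0$ and $\theta$ for $\tau<0$, and put

$$J_\theta(W)=d(S_\theta,e^W).$$

For each $\eta>0$ we have $|W|\le\eta+C_\eta\varphi(1,e^W)$. Consequently,

$$J_\theta(W)<\infty\quad\Longrightarrow\quad \frac1L\int_0^L|W|\to0. \tag{9}$$

Each class in $\mathcal K$ therefore has at most one representative with finite $J_\theta$. We always use this representative, and thereby regard $J_\theta$ as a convex function on $\mathcal K$.

This function is lower semicontinuous. Indeed, a convergent sequence with bounded $J_\theta$ has representatives bounded in $L^1(0,1)$. By (K2), a subsequence converges locally uniformly, and Fatou's lemma applies.

Fix a smooth monotone function $\Theta$ equal to $1$ for $\tau\le-1$ and to $0$ for $\tau\ge0$. Put $Z_\theta=\Theta\log\theta$ for $\theta>0$, and $Z_0=-\Theta\log(1+\tau^2)$. As $\alpha>1/2$, both $[Z_\theta]$ and $J_\theta(Z_\theta)$ are finite. The identities

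$$[W(L\,\cdot)]^2=L^{2\alpha-1}[W]^2,\qquad J_\theta(W(L\,\cdot))=L^{-1}J_\theta(W), \tag{10}$$

with $L\to0$, show that $0$ lies in the closure of the domain of $J_\theta$.

By [3, Chapter III], the gradient flow $W'\in-\partial J_\theta(W)$, $W(0)=0$, has a unique continuous solution in $\mathcal K$. For $t>0$ it is locally Lipschitz, its right derivative exists and satisfies the inclusion, and

$$\frac{d}{dt}J_\theta(W)=-[W']^2\ \text{ a.e.},\qquad J_\theta(W(1))\le J_\theta(Z_\theta)+\tfrac12[Z_\theta]^2. \tag{11}$$

We define

$$U_\theta=W(1),\qquad X_\theta=e^{U_\theta},\qquad \Phi_\theta=X_\theta-S_\theta,\qquad V_\theta=\beta\tau U_\theta',\qquad E(\theta)=J_\theta(U_\theta).$$

The *edge profile* $X_\theta$ depends only on $\alpha$ and $\theta$. It is continuous, so $0<E(\theta)<\infty$ for $\theta\ne1$. We omit the subscript when $\theta$ is fixed.

**Proposition 4.1** *The functions $U$ and $V$ are tame, and $\Lambda V=-\Phi$. For every $Z\in\mathcal K$ with $J(Z)<\infty$,*

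$$d(X,e^Z)\le J(Z)-J(U)+[V,Z-U]. \tag{12}$$

**Proof:** By (10), $t\mapsto W(L^{-2\alpha}t)(L\,\cdot)$ is also a solution of the flow. Uniqueness gives $W(t)=U(t^\beta\cdot)$. Differentiating in the sense of distributions identifies the right derivative at $t=1$ with the class of $V$. Hence $[V]<\infty$ and $-V\in\partial J(U)$.

Variations by test functions give $\Lambda V=-\Phi$. Variation along the segment from $U$ to $Z$ gives $\int\Phi(Z-U)\ge-[V,Z-U]$, by monotone convergence of the difference quotients. This proves (12), because

$$\varphi(X,e^Z)=\varphi(S,e^Z)-\varphi(S,X)-\Phi\,(Z-U).$$

Let $U_L=L^{1/2-\alpha}U(L\,\cdot)$. By (K2) and (K3), $U_L-P_L\to0$ uniformly on $[-1,1]$ for some $P_L\in\mathcal P$. By (9), $U_L\to0$ in $L^1(0,1)$. Thus $P_L\to0$, and $U$ is tame. The same argument applies to $V$, since its dilates $\beta\tau U_L'$ tend to zero as distributions on $(-1,1)$. □

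**Proposition 4.2**

*i) The function $U_0$ is bounded on $(0,\infty)$, and $d(X_0,X_0(L\,\cdot))\to0$ as $L\to1$.*

*ii) On compact subsets of $\{\theta>0\}$, the quantities $[V_\theta]$ and $\|U_\theta\|_\infty$ are bounded, and $\theta\mapsto\Phi_\theta\in L^2(\mathbb R)$ is continuous.*

*iii) If $\alpha>3/2$, then $\bar X_\alpha:=\sup_{\tau>0}X_0(\tau)>1$.*

**Proof:** By self-similarity, $[W'(t)]=t^{-(1+\beta)/2}[V]$ and $J(W(t))=t^{-\beta}E$. Hence $[V]^2=\beta E$ and $[U]\le2[V]/(1-\beta)$. By (11), these quantities are locally bounded for $\theta>0$. On any unit interval $I$ where $S$ is a positive constant, (K2) gives

$$\|U-\log S\|_{L^\infty(I)}\le C\big([U]+\|U-\log S\|_{L^1(I)}\big)\le C\big([U]+1+E/S\big).$$

This proves the boundedness assertions. The limit in i) follows from (12) with $Z=U_0(L\,\cdot)$, by (10) and (K3).

For ii), let $j=\log(\theta/\theta')$. Apply (12) at $\theta$ with $Z=U_{\theta'}+j\Theta$, and at $\theta'$ with $Z=U_\theta-j\Theta$. Since $\varphi$ is homogeneous, $J_\theta(U_{\theta'}+j\Theta)=E(\theta')+O(|j|)$, and symmetrically. Adding the two inequalities gives

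$$d(X_\theta,X_{\theta'}e^{j\Theta})\le C|j|-[V_\theta-V_{\theta'},U_\theta-U_{\theta'}].$$

The last inner product is half the derivative at $t=1$ of the squared distance between the two flows. That squared distance is $t^{1-\beta}[U_\theta-U_{\theta'}]^2$, so the inner product is nonnegative. The profiles are uniformly bounded, and therefore $\|\Phi_\theta-\Phi_{\theta'}\|_2^2\le C|j|$.

For iii), suppose that $X_0\le1$ on $(0,\infty)$. Then $-\tau\Phi_0\ge0$, strictly for $\tau<0$. Take a test function $\psi\ge0$ equal to $1$ near $0$. As $L\to\infty$,

$$0<c\le-\int\Phi_0\,\tau\,\psi(\tau/L)\,d\tau=[V_0,\tau\psi(\tau/L)]\le CL^{3/2-\alpha},$$

which is a contradiction. □

## 5 Asymptotic behaviour of the EM algorithm

Define $\hat x_k=z$ outside the tube, and inside it

$$\hat x_k(t)=z(t)+z_+(t)\,\Phi_{\theta(p)}\big(k^\beta\lambda(p)\rho\big). \tag{13}$$

Near $\Gamma_0$ this is simply $z_+X_0(k^\beta\lambda\rho)$. On the side $\rho<0$ of any other edge, it equals $z_+\big(X_{\theta(p)}(k^\beta\lambda\rho)+\theta(t)-\theta(p)\big)$. By Proposition 4.2, we may fix $\rho_0$ so small that $c\le\hat x_k\le C$ on the hot regions.

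The substitution $\tau=k^\beta\lambda\rho$ and dominated convergence give

$$k^\beta d(z,\hat x_k)\to C_*:=\int_\Gamma\frac{z_+(p)}{\lambda(p)}\,E(\theta(p))\,dp. \tag{14}$$

We have $C_*>0$ unless $z$ is continuous. Our first task is to turn (13) into an approximate trajectory.

Fix $\chi\in C_c^\infty(-\rho_0,\rho_0)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Let $\mathcal T$ consist of the finite sums $W(p,\tau)=\sum\zeta_i(p)W_i(\tau)$, with $\zeta_i\in C^\infty(\Gamma)$ and $W_i$ tame. Put

$$(T_\varepsilon W)(t)=\chi(\rho)W(p,\rho/\varepsilon),\qquad |W|_*=\sup_p\,[W(p,\cdot)].$$

**Lemma 5.1** *Let $W,Z\in\mathcal T$, and let $b$ be smooth in the tube. With $C$ independent of $W$, $Z$ and $b$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{\alpha-1/2}\big\|\varepsilon^{-2\alpha}N(b\,T_\varepsilon\Lambda W)-T_\varepsilon Z\big\|\le C\,\big|b(p)\sigma(p,\nu(p))W-Z\big|_*.$$

**Proof:** *The case $W=0$.* For $F$ supported in a fixed compact part of the tube, $\|F\|^2$ is comparable to

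$$\int_\Gamma\|F(p,\cdot)\|_{H^\alpha(\mathbb R)}^2\,dp+\int\|F(\cdot,\rho)\|_{H^\alpha(\Gamma)}^2\,d\rho.$$

For a function $G$ on the line,

$$\varepsilon^{\alpha-1/2}\|\chi G(\cdot/\varepsilon)\|_{H^\alpha}\le C[G]+C\varepsilon^{\alpha}\|G\|_{L^2(-\rho_0/\varepsilon,\,\rho_0/\varepsilon)}. \tag{15}$$

The last term tends to zero if $G$ is tame. The tangential part of the norm of $T_\varepsilon Z$ involves only $L^2$ norms of this kind. Hence $\limsup\varepsilon^{\alpha-1/2}\|T_\varepsilon Z\|\le C|Z|_*$.

*A dual bound.* We have $(\Lambda G)(\cdot/\varepsilon)=\varepsilon^{2\alpha}\Lambda(G(\cdot/\varepsilon))$. Integrating first in $\rho$ therefore gives

$$\Big|\int g\,b\,T_\varepsilon\Lambda W\Big|\le C_b\,\varepsilon^{\alpha+1/2}|W|_*\|g\|\qquad(g\in\mathcal H).$$

By (A2), $\|A(bT_\varepsilon\Lambda W)\|_2\le C_b\varepsilon^{\alpha+1/2}|W|_*$. Replacing $N$ by $N_w$ thus changes the left side of the assertion by at most $C_b|W|_*\|w-1/y\|_\infty$. In view of the case $W=0$, it remains to prove that, for each smooth $w>0$,

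$$\varepsilon^{\alpha-1/2}\big\|\varepsilon^{-2\alpha}N_w(bT_\varepsilon\Lambda W)-T_\varepsilon\big(b(p)\sigma_w(p,\nu)W\big)\big\|\to0. \tag{16}$$

*Proof of (16).* By the two bounds above and (K1), we may assume that $W=\zeta(p)G(\tau)$ with $\hat G\in C_c^\infty(\mathbb R\setminus\{0\})$. The standard expansion of a pseudodifferential operator on oscillating functions [15, Chapter VIII] gives, uniformly for $\xi\in\operatorname{supp}\hat G$,

$$(|\xi|/\varepsilon)^{2\alpha}N_w\big(b\chi\zeta e^{i\xi\rho/\varepsilon}\big)=\sigma_w(t,\nabla\rho)\,b\chi\zeta e^{i\xi\rho/\varepsilon}+O_{H^\alpha}(\varepsilon^{1-\alpha}).$$

Integrate this against $\hat G(\xi)\,d\xi/2\pi$. The smooth function $b\,\sigma_w(t,\nabla\rho)$ differs from its value at $p$ by $\rho$ times a smooth function, and $\rho\,T_\varepsilon W=\varepsilon T_\varepsilon(\tau W)$. This proves (16). □

**Proposition 5.2** *For each $\eta\in(0,1]$ there are sequences $\tilde x_k$, $\tilde u_k$ as in Proposition 3.3 such that, for all sufficiently large $k$,*

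$$\|\tilde R_k\|\le\eta\,k^{-(1+\beta)/2},\qquad d(\tilde x_k,e^{\tilde u_k})+d(\tilde x_k,\hat x_k)\le\eta\,k^{-\beta}, \tag{17}$$

$$\|N(\tilde x_k-z)\|\le Ck^{-(1+\beta)/2},\qquad d(z,\tilde x_k)+d(z,e^{\tilde u_k})\le Ck^{-\beta}, \tag{18}$$

*and $c\le\tilde x_k\le C$ on the hot regions. The constants do not depend on $\eta$, and the sequences do not depend on the noise.*

**Proof:** *Construction.* Write $\varepsilon=k^{-\beta}$. Take a smooth partition of unity $(\zeta_i)_{i\ge1}$ on $\Gamma$, with supports of small diameter $h$. Choose $p_i\in\operatorname{supp}\zeta_i$, and put $\theta_i=\theta(p_i)$ and $\lambda_i=\lambda(p_i)$. Let $U^i(\tau)=U_{\theta_i}(\lambda_i\tau)$, and define $V^i$, $X^i$, $\Phi^i$ in the same way. Then

$$V^i=\beta\tau(U^i)',\qquad \Phi^i=-\lambda_i^{-2\alpha}\Lambda V^i.$$

Let $j_i(t)=\log(\theta(t)/\theta_i)$ if $\theta_i>0$, and $j_i=0$ otherwise. Define

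$$x^i=z+z_+\Phi^i(\rho/\varepsilon),\qquad u^i=\log z_++U^i(\rho/\varepsilon)+j_i\Theta(\rho/\varepsilon),\qquad \pi_i=\chi\zeta_i.$$

Also put $x^0=z$ and $\pi_0=1-\chi$. Let $u^0=\log z$ on hot regions and $u^0=\log\varepsilon^2$ on cold ones. We set

$$\tilde x_k=\sum_{i\ge0}\pi_ix^i,\qquad \tilde u_k=\sum_{i\ge0}\pi_iu^i.$$

Since $\pi_0$ vanishes near $\Gamma$, we have $\tilde u_k\in\mathcal H$. For small $h$, nonnegativity and the bounds on the hot regions follow as for $\hat x_k$.

Below, $o_h(1)$ denotes a quantity whose upper limit in absolute value, as $k\to\infty$, tends to zero with $h$.

*The defect $\tilde R_k$.* Put $Z=\sum\zeta_iV^i$ and $W=\sum\zeta_i\lambda_i^{-2\alpha}V^i$. Then $\tilde x_k-z=-z_+T_\varepsilon\Lambda W$. By (3),

$$z_+\sigma W-Z=\sum\zeta_i\big((\lambda/\lambda_i)^{2\alpha}-1\big)V^i.$$

The seminorms $[V^i]$ are uniformly bounded. Lemma 5.1 therefore gives

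$$\|kN(\tilde x_k-z)+T_\varepsilon Z\|=o_h(1)\,\varepsilon^{1/2-\alpha}.$$

Since $k^{-1}\varepsilon^{1/2-\alpha}=k^{-(1+\beta)/2}$, this yields the first bound in (18).

Treating $k$ as a real variable, we have

$$k\,\partial_k\tilde u_k=T_\varepsilon Z+\beta\sum j_i\,T_\varepsilon(\zeta_i\tau\Theta')-2\beta\pi_0\mathbf 1_{\{z=0\}}.$$

The last term is a fixed smooth function. On the support of $\pi_i$, the function $j_i(t)$ is $j_i(p)=O(h)$ plus $\rho$ times a smooth function. By Lemma 5.1, the last two terms together have norm $o_h(1)\varepsilon^{1/2-\alpha}$. By (15) and (K3), $T_\varepsilon Z$ varies by $o(\varepsilon^{1/2-\alpha})$ over $[k,k+1]$. Integrating over this interval gives $\|\tilde R_k\|=o_h(1)k^{-(1+\beta)/2}$.

*The divergences.* The function $\varphi(x,e^u)$ is convex in $x$ and in $u$ separately. Hence

$$d(\tilde x_k,e^{\tilde u_k})+d(\tilde x_k,\hat x_k)\le\sum_{i,l}\int\pi_i\pi_l\,\varphi(x^i,e^{u^l})+\sum_i\int\pi_i\,\varphi(x^i,\hat x_k). \tag{19}$$

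We show that the right side is $o_h(1)\varepsilon$. The term $i=l=0$ is $O(\varepsilon^2)$, and all other terms are supported in the tube.

Near $\Gamma_0$ we have $x^i=e^{u^i}=z_+X^i(\rho/\varepsilon)$ for $i\ge1$. The terms without a zero index contribute $o_h(1)\varepsilon$, by Proposition 4.2 i). In the remaining terms, $\tau=\rho/\varepsilon$ satisfies $c\le\varepsilon|\tau|\le C$. On the cold side, $e^{u^0}=\varepsilon^2$ is then comparable to $e^{Z_0}$. These terms are therefore bounded by

$$C\varepsilon\int_{|\tau|\ge c/\varepsilon}\big[\varphi(S_0,X_0)+\varphi(X_0,e^{Z_0})+\varphi(S_0,e^{Z_0})\big]\,d\tau.$$

This is $o(\varepsilon)$, because $d(X_0,e^{Z_0})<\infty$ by (12).

Near $\Gamma\setminus\Gamma_0$, all arguments of $\varphi$ lie in $[c,C]$. It suffices to estimate their squared $L^2$ distances from $\hat x_k$, weighted by $\pi_i$. For the functions $x^i$ with $i\ge1$, these sum to $o_h(1)\varepsilon$, by Proposition 4.2 ii) and the continuity of dilations. Furthermore,

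$$|e^{u^i}-x^i|\le C(h+|\rho|)\,\big(|\Phi^i|+\mathbf 1_{[-1,0]}\big)(\rho/\varepsilon),$$

which contributes $O(h^2\varepsilon)+o(\varepsilon)$. For $i=0$ only the tails of $\Phi_\theta^2$ occur, and they contribute $o(\varepsilon)$.

Choosing $h$ small proves (17). Finally, $\sum_i\int\pi_i[\varphi(z,x^i)+\varphi(z,e^{u^i})]\le C\varepsilon$ by the same formulas. Convexity gives the second bound in (18). □

**Proposition 5.3** *For every admissible $K$,*

$$f_K+e_K^2\le CK^{-1-\beta}. \tag{20}$$

*Moreover, there is $v_K\in\mathcal H$ with $d(z,e^{v_K})\le CK^{-\beta}$ and $\|u_k-v_K\|^2\le CK^{1-\beta}$ for all $k\le K$.*

**Proof:** Let $v_K$ be the function $\tilde u_K$ of Proposition 5.2 for $\eta=1$. Summing its increments gives $\|v_K\|^2\le CK^{1-\beta}$. Apply Proposition 3.3 to the constant sequences $z$ and $v_K$, whose defect is zero. By (5), (7) and $(K\delta)^2\le K^{1-\beta}$,

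$$\max_{k\le K}\|u_k-v_K\|^2+K^2(f_K+e_K^2)\le CK^{1-\beta}+C\Big(\sum_{1\le k<K}\omega_ke_k\Big)^2. \tag{21}$$

Let $B_K=\max_{1\le k\le K}k^{(1+\beta)/2}e_k$. Since $\beta<1$ and $\omega_k\to0$,

$$\sum_{1\le k<K}\omega_kk^{-(1+\beta)/2}=o(K^{(1-\beta)/2}).$$

Thus (21) gives $K^{(1+\beta)/2}e_K\le C+\frac12B_{K-1}$ for all admissible $K$ beyond a fixed index. By induction, $B_K\le C$. Inserting this in (21) proves both assertions. □

We can now prove the main result.

**Theorem 5.4** *Let (A1)–(A5) hold. Let $K\to\infty$, either with exact data or with noise levels such that $K^{1+\beta}\delta^2\to0$. Then the following hold.*

*i) The iterates develop the boundary layer (13):*

$$K^\beta\big\|\sqrt{x_K}-\sqrt{\hat x_K}\big\|_2^2\to0.$$

*ii) With $C_*$ from (14),*

$$K^\beta d(z,x_K)\to C_*,\qquad K^{1+\beta}d(y^\delta,Ax_K)\to\frac{\beta C_*}{2}.$$

*iii) The mass in the cold regions satisfies*

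$$K^\beta\int_{\{z=0\}}x_K\to\int_{-\infty}^0X_0\,d\tau\ \int_{\Gamma_0}\frac{z_+}{\lambda}\,dp.$$

*iv) If $\alpha>3/2$ and $O$ is any neighbourhood of a point of $\Gamma_0$, then*

$$\liminf\ \sup_{O\cap\{z>0\}}\frac{x_K}{z}\ \ge\ \bar X_\alpha>1.$$

**Proof:** *Step 1: an averaged estimate.* Sums in this step run over $1\le k<2K$, and these indices are eventually admissible. By (7) and (20), $\sum\|R_k\|=o(K^{(1-\beta)/2})$.

Fix $\eta$ and apply Proposition 3.3 to the sequences of Proposition 5.2. The sum of $\|N(x_k-\tilde x_k)\|^2$ is bounded, by (18) and (20). We obtain

$$\sum d(\tilde x_k,x_k)\le(C\eta+o(1))K^{1-\beta}. \tag{22}$$

We claim that for large $k$, any $x\ge0$ and $D=d(\tilde x_k,x)$,

$$|d(z,x)-d(z,\tilde x_k)|\le C\big(D+\sqrt{Dk^{-\beta}}\big). \tag{23}$$

The cold regions contribute $\int(x-\tilde x_k)$ to the difference. This obeys the bound, because $\|\sqrt x-\sqrt{\tilde x_k}\|_2^2\le D$ and $\tilde x_k$ has mass at most $Ck^{-\beta}$ there. On the hot regions, put $\ell=\log(\tilde x_k/x)$. Then

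$$\varphi(z,x)-\varphi(z,\tilde x_k)=\varphi(\tilde x_k,x)+(z-\tilde x_k)\ell,\qquad \varphi(\tilde x_k,x)\ge c\min(\ell^2,|\ell|).$$

On these regions $z-\tilde x_k$ is bounded, and its squared $L^2$ norm is at most $Ck^{-\beta}$ by (18). Splitting the integral at $|\ell|=1$ proves (23).

Use (23) with $x=x_k$ and with $x=\hat x_k$, and combine it with (14), (17) and (22). Since $\eta$ is arbitrary,

$$\sum\Big(\|\sqrt{x_k}-\sqrt{\hat x_k}\|_2^2+|d_k-C_*k^{-\beta}|\Big)=o(K^{1-\beta}). \tag{24}$$

*Step 2: individual iterates.* Fix $\gamma\in(0,\frac12)$. There are indices $k\in[(1-\gamma)K,K)$ and $k'\in(K,(1+\gamma)K]$ at which the summand of (24) is $o(K^{-\beta})$. By (4) and (20),

$$\|\sqrt{x_K}-\sqrt{x_k}\|_2^2\le\Big(\sum_{l=k}^{K-1}\sqrt{f_l-f_{l+1}}\Big)^2\le\gamma Kf_k\le C\gamma K^{-\beta}.$$

Also, the upper limit of $K^\beta\|\sqrt{\hat x_K}-\sqrt{\hat x_k}\|_2^2$ tends to zero with $\gamma$. This follows from the continuity of dilations in $L^2$, applied to $\sqrt{X_0}-S_0$ and to $\Phi_\theta$ for $\theta>0$. Letting $\gamma\to0$ proves i).

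The second inequality in (4) gives

$$d_{k'}-CK\delta^2\le d_K\le d_k+CK\delta^2.$$

Since $K\delta^2=o(K^{-\beta})$, the first limit in ii) follows.

*Step 3: the residual.* Let $K/2\le k\le2K$. In the notation of Proposition 3.2 we have $\int y_kr_k=0$, so

$$d_k-d_{k+1}=\int(y-y_k)r_k-\int z\,\Psi(g_k).$$

The first integral and $2f_k$ are both equal to

$$\int\frac{(y-y_k)^2}{y}+O\big(\delta e_k+\delta^2+e_k^2\|y-y_k\|_\infty\big).$$

For $f_k$, this uses $f_k=d(y,y_k)+d(y^\delta,y)+\int(y^\delta-y)\log(y/y_k)$. Further, $d(x_{k+1},x_k)\ge c\int x_kg_k^2$, and hence

$$\int z\Psi(g_k)\le C\int x_kg_k^2+C\|z-x_k\|_1\|g_k\|_\infty^2\le C(f_k-f_{k+1})+C\sqrt{d_k}\,f_k.$$

By (20), for $K/2\le k<k'\le2K$,

$$2\sum_{l=k}^{k'-1}f_l=d_k-d_{k'}+o(K^{-\beta})=C_*\big(k^{-\beta}-k'^{-\beta}\big)+o(K^{-\beta}).$$

Apply this to the intervals of length $\lfloor\gamma K\rfloor$ on either side of $K$. Since $f_l$ is monotone, letting $\gamma\to0$ gives the second limit in ii).

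*Step 4.* Assertion iii) holds for $\hat x_K$ by substitution. It holds for $x_K$ by i) and the triangle inequality in $L^2(\{z=0\})$.

For iv), let $0<q<q'<\bar X_\alpha$. Then $\hat x_K\ge q'z$ on a subset of $O\cap\{z>0\}$ of measure at least $cK^{-\beta}$. If $x_K\le qz$ on this subset along a subsequence, then i) fails. □

**Remarks.**

- If $C_*>0$, then $\|\sqrt{\hat x_K}-\sqrt z\|_2^2$ has the exact order $K^{-\beta}$. Thus i) identifies the entire leading term of the error. That term does not depend on $x_0$.
- In the PET model of Proposition 2.1, an edge has width

$$\frac{1}{k^\beta\lambda(p)}=\Big(\frac{b^4\,y(\nu,\nu\cdot p)}{2\kappa(p)^2z_+(p)\,k}\Big)^{1/5}.$$

  The value $y(\nu,\nu\cdot p)$ is the datum on the line tangent to the edge. A faint structure is therefore resolved more slowly where its tangent lines cross bright ones. Halving the activity left in a cold region takes, asymptotically, 32 times as many iterations.

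## 6 A stopping rule for the EM algorithm

For a threshold $\mu\in(0,1]$, consider the discrepancy principle

$$k_*=\min\{k\ge0:\ d(y^\delta,Ax_k)\le\mu\}.$$

**Theorem 6.1** *Let (A1)–(A5) hold.*

*i) There is a constant $C_0$ such that, whenever $\mu\ge C_0\delta^2$,*

$$k_*\le C\mu^{-2\alpha/(2\alpha+1)},\qquad \|z-x_{k_*}\|_1^2\le2d(z,x_{k_*})\le C\mu^{1/(2\alpha+1)}.$$

*ii) If $C_*>0$, $\mu\to0$ and $\delta^2/\mu\to0$, then*

$$k_*\sim\Big(\frac{\beta C_*}{2\mu}\Big)^{2\alpha/(2\alpha+1)},\qquad d(z,x_{k_*})\sim C_*\Big(\frac{2\mu}{\beta C_*}\Big)^{1/(2\alpha+1)},$$

*and all conclusions of Theorem 5.4 hold with $K=k_*$.*

**Proof:** i) Let $B\ge1$ be a constant for which (20) holds, and put $K=\lceil(B/\mu)^{1/(1+\beta)}\rceil$. With $C_0=4B$, this index is admissible. Then $f_K\le\mu$, and so $k_*\le K$.

We have $e_{k_*}\le C\sqrt\mu$. By (8), (6) and Proposition 5.3,

$$d_{k_*}\le d(z,e^{v_K})+\int(x_{k_*}-z)(u_{k_*}-v_K)\le CK^{-\beta}+C\sqrt\mu\,K^{(1-\beta)/2}\le C\mu^{\beta/(1+\beta)}.$$

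It remains to note that $\beta/(1+\beta)=1/(2\alpha+1)$.

ii) Put $K_\pm=\lfloor(1\pm\gamma)(\beta C_*/(2\mu))^{1/(1+\beta)}\rfloor$, with $0<\gamma<1$. Theorem 5.4 ii) gives $f_{K_+}<\mu<f_{K_-}$ eventually. By monotonicity, $K_-<k_*\le K_+$. Let $\gamma\to0$ and apply Theorem 5.4 at $k_*$. □

**Remark 6.2** The choice $\mu=C_0\delta^2$ gives $d(z,x_{k_*})=O(\delta^{2/(2\alpha+1)})$. If $z$ has a jump, this exponent is sharp for the rule, as part ii) shows on taking $y^\delta=y$.

The rule of [11] uses a threshold proportional to a bound $\delta_1$ for the noise in $L^1$. For bounded data one may take $\delta^2\le C\delta_1$. Under (A1)–(A5), and with a sufficiently large factor in the threshold, that rule therefore yields strong convergence, with $d(z,x_{k_*})=O(\delta_1^{1/(2\alpha+1)})$.

## 7 Conclusions

We have answered the questions of strong convergence and rates raised in [11] for continuous positive elliptic kernels of finite order and for piecewise smooth solutions satisfying (A3). The leading error is concentrated along the edges and is described by a one-dimensional nonlinear profile. This profile determines the rate, its constant and the activity left in cold regions. For $\alpha>3/2$, it also shows that the edge artifact is already present with exact data. Further iterations make the overshoot narrower, but they do not remove it.

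The results do not cover Gaussian blur, which is smoothing of infinite order, or the unblurred Radon transform, which has the critical order $1/2$. Interfaces with corners and random Poisson data are not treated either.
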